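\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tK}{\tilde K}
\newcommand{\tS}{\tilde S}
\newcommand{\tv}{\tilde v}
\newcommand{\tl}{\tilde\lambda}

\title{A Compactness Proof for Empirical-Kernel\\ Gradient Adjustment of Spectral Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit neural representations learn fine detail slowly, and one remedy is to transform the gradient using the spectrum of the Neural Tangent Kernel (NTK) matrix. The main theorem of Shi, Chen, Zhang and Gu says that, in a wide two-layer network, the empirical NTK (eNTK) matrix can replace the NTK matrix for this purpose. Their proof combines Weyl's inequality, a Davis--Kahan theorem and two lemmas on training dynamics, and it imports the convergence of the eNTK from earlier work. In this paper, we give a short proof that needs none of these. By compactness of orthonormal bases, the two transformation matrices are asymptotically equal, so a single linear recursion describes both adjustments. The same recursion proves the required convergence of the eNTK during training. The argument needs no eigenvalue gap, and it is uniform in time when the adjusted linear dynamics are contracting.
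\end{abstract}

\section{Introduction}

An implicit neural representation (INR) stores a signal in the weights of a network that maps coordinates to values. In a wide network, gradient descent reduces the error along each eigenvector of the NTK matrix $K$ at a speed set by the eigenvalue \citep{jacot,arora}. High frequencies usually have small eigenvalues, which accounts for spectral bias.

\citet{geifman} change these speeds by inserting a matrix built from $K$ into the gradient. However, $K$ is rarely available. The Inductive Gradient Adjustment (IGA) method of \citet{shi} therefore works with the eNTK matrix $\tK$ at the current parameters. Their main result (Theorem~3.1, formally Theorem~A.5) justifies the substitution: as the width grows, the two adjustments have the same rates, the same directions and the same effect on the residual.

Their proof compares eigenvalues by Weyl's inequality and eigenvectors by the Davis--Kahan variant of \citet{yu}. It expands the residual separately for each adjustment and then compares the expansions term by term. It also quotes three facts: local bounds on the Jacobian, boundedness of the residual, and the limit $\tK\to K$ during training.

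In this paper, we use the observation that the theorem is a statement about limits, so continuity is enough. Our contributions are the following.
\begin{itemize}
\item We replace both perturbation theorems and the termwise estimates by one subsequence argument, and we replace both dynamics lemmas by one recursion.
\item We prove what is needed about the Jacobian, the residual and the kernel. Beyond calculus and the spectral theorem, we use only the Bolzano--Weierstrass theorem and Markov's inequality.
\item We obtain all four conclusions of the formal theorem. The same proof allows repeated eigenvalues, transformations that are merely continuous and, in the contracting case, one width for all time steps.
\end{itemize}

\section{Related Work}

\textbf{Spectral preconditioning.}
\citet{geifman} analyze wide networks trained with a fixed transformation matrix, and \citet{zhang} analyze natural gradient descent, which corresponds to the varying matrix $\tK^{-1}$. \citet{shi} allow a separate transformation for each eigenvalue of $\tK$. Theirs is the closest work and the only earlier proof of the theorem that we know. Their second theorem, on subsampled data, is a separate statement and is not treated here. More recently, \citet{jiang} describe the modal dynamics of Gauss--Newton and Levenberg--Marquardt training, and \citet{hidekel} bound the distance between a Fourier filter and an eigenvalue-clipping filter.

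\medskip\noindent\textbf{Lazy training.}
It is well known that the Jacobian of a wide network barely changes on a ball of fixed radius \citep{lee,chizat,liu}. Lemma~\ref{lem:net} is an elementary two-layer form of this fact. The idea of confining the iterates to the ball by summing a geometric series is taken from \citet{du} and \citet{lee}, and is also used by \citet{geifman}.

\medskip\noindent\textbf{Stability of spectral decompositions.}
Lemma~\ref{lem:spec} is a standard compactness fact, and a stronger Lipschitz form is known \citep[Lemma~3]{chen}. We claim no novelty for either lemma. Our point is that these two weak statements, each proved below in a few lines, already give the whole theorem.

\section{Method}

In this section, we recall the two adjustments and explain why they agree. The complete proof is in Appendix~\ref{app:proof}.

\subsection{Gradient adjustment and training dynamics}

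Let $f(X;\Theta)\in\mathbb R^N$ be the outputs of a network of width $m$ on $N$ fixed inputs, and let $y$ be the labels. The residual, the Jacobian and the two kernel matrices are
\[
r(\Theta)=f(X;\Theta)-y,\qquad J(\Theta)=\nabla_\Theta f(X;\Theta),\qquad
\tK(\Theta)=J(\Theta)^\top J(\Theta),\qquad K=\mathbb E\,\tK(\Theta_0),
\]
where $J$ has one column per input and $\Theta_0$ is the random initialization.

A \emph{decomposition} of a symmetric matrix is an expression $\sum_{i=1}^N\lambda_iv_iv_i^\top$ for it, with $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal $v_i$. Fix real functions $g_1,\dots,g_N$. Decompositions $(\lambda_i,v_i)$ of $K$ and $(\tl_i,\tv_i)$ of $\tK(\Theta_t)$ define the transformation matrices
\[
S=\sum_i\frac{g_i(\lambda_i)}{\lambda_i}v_iv_i^\top,\qquad
\tS=\sum_i\frac{g_i(\tl_i)}{\tl_i}\tv_i\tv_i^\top .
\]
An \emph{adjusted run} with learning rate $\eta>0$ is a sequence
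\begin{equation}\label{eq:step}
\Theta_{t+1}=\Theta_t-\eta J(\Theta_t)Pr_t,\qquad r_t=r(\Theta_t),\qquad P\in\{S,\tS\}.
\end{equation}
Taking $P=S$ gives the NTK-based adjustment, and $P=\tS$ gives the eNTK-based one. We allow this choice and the decompositions to change from step to step.

\subsection{Theoretical Analysis}

\begin{theorem}[informal; \citealp{shi}]\label{thm:informal}
As $m\to\infty$, the differences between the two adjustments at step $t$ vanish in probability. This holds for the rates $g_i(\lambda_i)$, the directions $v_i$, the modal energies $(1-\eta g_i(\lambda_i))^2(v_i^\top r_t)^2$ and the next residual.
\end{theorem}

On a ball of fixed radius around $\Theta_0$, the network is asymptotically linear and $\tK\to K$. A limit of decompositions is a decomposition of the limit, so $\tS-S\to0$. Hence either adjustment multiplies the residual by $I-\eta KS+o(1)$. This formula shows that the adjustments agree. It also bounds the total distance traveled, which keeps the run inside the ball.

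\section{Conclusion}

We have derived the equivalence of NTK-based and eNTK-based gradient adjustment from a compactness argument, one Jacobian estimate and one induction. Like the original theorem, the result concerns a fixed training set and a smooth activation, and it gives no explicit width threshold.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Appendix~\ref{app:proof} contains the formal theorem and its entire proof. Appendix~\ref{app:compare} checks our formulation against the one printed by \citet{shi}, and is not used in the proof.

\section{Theoretical Analysis}\label{app:proof}

\subsection{Analysis framework}

Absorb the biases by writing $z_i=(x_i,1)$ and $u_j=(w_j,b_j)$. The network is
\[
f(x_i;\Theta)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(u_j^\top z_i),\qquad
\Theta=(\theta_1,\dots,\theta_m),\quad \theta_j=(a_j,u_j),
\]
where $\sigma'$ is bounded and Lipschitz. The initial neurons $\theta_j^0=(a_j^0,u_j^0)$ are i.i.d., with independent centered Gaussian coordinates whose variances do not depend on $m$ (see Appendix~\ref{app:compare} on this normalization). The block of $\nabla_\Theta f(x_i;\Theta)$ belonging to neuron $j$ is $m^{-1/2}\phi_i(\theta_j)$, where
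\[
\phi_i(a,u)=\bigl(\sigma(u^\top z_i),\ a\,\sigma'(u^\top z_i)z_i\bigr).
\]
Thus $\tK(\Theta_0)$ is an average of $m$ i.i.d.\ matrices, and its mean $K$ does not depend on $m$. As in \citet{shi}, $K$ is assumed positive definite. Norms without a subscript are Euclidean or operator norms.

\subsection{Basic Lemmas}

The first lemma concerns symmetric matrices, and the second concerns the network near its initialization.

\begin{lemma}\label{lem:spec}
Let $K$ be symmetric and $\epsilon>0$. If a symmetric matrix $A$ is close enough to $K$, then every decomposition of $A$, viewed as a list of eigenvalues and eigenvectors, is within $\epsilon$ of some decomposition of $K$.
\end{lemma}

\begin{proof}
Otherwise there are matrices $A_n\to K$ with decompositions at distance at least $\epsilon$ from every decomposition of $K$. The eigenvalues are bounded and the eigenvectors have length one, so a subsequence of these decompositions converges to some $(\lambda_i,v_i)_{i=1}^N$. The $\lambda_i$ are ordered, the $v_i$ are orthonormal, and $\sum_i\lambda_iv_iv_i^\top=\lim A_n=K$. The limit is therefore a decomposition of $K$, a contradiction.
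\end{proof}

From now on, $o(1)$ denotes a scalar, vector or matrix whose norm is bounded by a deterministic sequence tending to zero as $m\to\infty$. The sequence may depend on the fixed data and on $\delta$ and $D$ below. It does not depend on the points of the ball, the decompositions or the time step.

\begin{lemma}\label{lem:net}
For each $\delta>0$ there are a constant $R$ and, for each $m$, an event of probability at least $1-\delta$ on which $\|r_0\|\le R$ and the following holds. For every fixed $D$ and all $\Theta,\Theta'$ in the ball $\mathcal B_D=\{\Theta:\|\Theta-\Theta_0\|\le D\}$,
\begin{equation}\label{eq:lin}
\tK(\Theta)=K+o(1),\qquad r(\Theta')-r(\Theta)=\bigl(J(\Theta)+o(1)\bigr)^\top(\Theta'-\Theta).
\end{equation}
\end{lemma}

\begin{proof}
The vector $f(X;\Theta_0)$ is $m^{-1/2}$ times a sum of $m$ i.i.d.\ centered terms, and so is the matrix $\sqrt m\,(\tK(\Theta_0)-K)$. These terms have finite variance because $\sigma$ grows at most linearly. Hence
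\[
Z=\|r_0\|^2+m\|\tK(\Theta_0)-K\|_F^2+\frac1m\sum_j(a_j^0)^4
\]
has a finite mean independent of $m$. Put $R^2=\mathbb EZ/\delta$. By Markov's inequality, the event $Z\le R^2$ has probability at least $1-\delta$. On it, $\|r_0\|\le R$, $\tK(\Theta_0)=K+o(1)$ and $\max_j|a_j^0|\le(R^2m)^{1/4}$.

The identity $a\sigma'(s)-a^0\sigma'(s^0)=(a-a^0)\sigma'(s)+a^0(\sigma'(s)-\sigma'(s^0))$ and the assumptions on $\sigma$ give
\[
\|\phi_i(\theta_j)-\phi_i(\theta_j^0)\|\le C(1+|a_j^0|)\,\|\theta_j-\theta_j^0\|,
\]
where $C$ depends only on $\sigma$ and the inputs. Squaring and summing over $i$ and $j$, we get on $\mathcal B_D$
\[
\|J(\Theta)-J(\Theta_0)\|_F\le C\sqrt{N/m}\,\bigl(1+(R^2m)^{1/4}\bigr)D=o(1).
\]
Since $\|J(\Theta_0)\|^2=\|\tK(\Theta_0)\|$ is bounded, the first claim in \eqref{eq:lin} follows. The second follows by integrating $J^\top$ along the segment from $\Theta$ to $\Theta'$.
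\end{proof}

\subsection{Proof of Theorem~\ref{thm:informal}}

Let $r_t^+$ and $\tilde r_t^+$ be the residuals after one step \eqref{eq:step} from $\Theta_t$ with $P=S$ and $P=\tS$, respectively. These are the vectors $r_{t+1}$ and $\tilde r_{t+1}$ of \citet{shi}.

\begin{theorem}[formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $g_1,\dots,g_N$ be continuous, let $\eta>0$, and let $T\ge0$ be an integer. If $0<\eta g_i(\lambda_i)<2$ for all $i$, then $T=\infty$ is also allowed. For all $\epsilon,\delta>0$ there is $M$ such that, for $m>M$, the following holds with probability at least $1-\delta$.

At every step $t\le T$ of every adjusted run, $\tK(\Theta_t)$ is positive definite. For each of its decompositions $(\tl_i,\tv_i)$ there is a decomposition $(\lambda_i,v_i)$ of $K$ such that, for all $i$,
\begin{enumerate}
\item[(a)] $|g_i(\lambda_i)-g_i(\tl_i)|<\epsilon$;
\item[(b)] $\|v_i-\tv_i\|<\epsilon$ and $v_i^\top\tv_i>0$;
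\item[(c)] $\bigl|(1-\eta g_i(\tl_i))^2(\tv_i^\top r_t)^2-(1-\eta g_i(\lambda_i))^2(v_i^\top r_t)^2\bigr|<\epsilon$;
\item[(d)] $\|r_t^+-\tilde r_t^+\|<\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:net}. The norms $\|S\|=\max_i|g_i(\lambda_i)|/\lambda_i$ and $\|I-\eta KS\|=\max_i|1-\eta g_i(\lambda_i)|$ are the same for all decompositions of $K$. Fix constants
\[
B>\eta\sqrt{\lambda_1}\,\|S\|,\qquad \rho>\|I-\eta KS\|,\qquad D=BR\sum_{s=0}^{T}\rho^s,
\]
taking $\rho<1$ if $T=\infty$, so that $D$ is finite.

Let $\Theta\in\mathcal B_D$. By Lemmas~\ref{lem:spec} and~\ref{lem:net}, every decomposition of $\tK(\Theta)$ can be matched with a decomposition of $K$ so that $\tl_i=\lambda_i+o(1)$ and $\tv_i=v_i+o(1)$. In particular, $\|J(\Theta)\|^2=\lambda_1+o(1)$, and $\tK(\Theta)$ is positive definite for large $m$. Since $g_i$ is continuous and $\lambda_i>0$, we have
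\begin{equation}\label{eq:match}
g_i(\tl_i)=g_i(\lambda_i)+o(1),\qquad \tv_i=v_i+o(1),\qquad \tS=S+o(1).
\end{equation}

We show by induction that, for large $m$ and all $t\le T$,
\begin{equation}\label{eq:ind}
\|r_t\|\le R\rho^t,\qquad \|\Theta_t-\Theta_0\|\le BR\sum_{s<t}\rho^s .
\end{equation}
This holds at $t=0$. Assume it at $t$, so that $\Theta_t\in\mathcal B_D$, and let $\Theta'=\Theta_t-\eta J(\Theta_t)Pr_t$ be any step allowed in \eqref{eq:step}. By \eqref{eq:match}, $P=S+o(1)$ for some decomposition of $K$. For large $m$ we therefore have $\|\Theta'-\Theta_t\|\le B\|r_t\|\le BR\rho^t$, and so $\Theta'\in\mathcal B_D$. Now \eqref{eq:lin} gives
\begin{equation}\label{eq:rec}
r(\Theta')=r_t-\eta\bigl(J(\Theta_t)+o(1)\bigr)^\top J(\Theta_t)Pr_t=\bigl(I-\eta KS+o(1)\bigr)r_t .
\end{equation}
Hence $\|r(\Theta')\|\le\rho\|r_t\|$ for large $m$. Neither threshold on $m$ depends on $t$, so the induction is complete.

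Thus \eqref{eq:match} and \eqref{eq:rec} hold at every $t\le T$, and $\|r_t\|\le R\rho^t\le D/B$. Claims (a)--(c) follow from \eqref{eq:match} and this bound. For the matched decompositions, \eqref{eq:rec} shows that $r_t^+$ and $\tilde r_t^+$ both equal $(I-\eta KS)r_t+o(1)$, which gives (d).
\end{proof}

\section{Discussion about the original statement}\label{app:compare}

\textbf{Tolerances.}
Theorem~A.5 of \citet{shi} takes $k$-Lipschitz functions $g_i$ and bounds the four differences in (a)--(d) by
\begin{align*}
\epsilon_1&=k\epsilon, &
\epsilon_3&=\frac{8R_0}{G^2}\bigl(k\eta\epsilon^3+(v+1)\epsilon^2+(v^2+Gv)\epsilon\bigr),\\
\epsilon_2&=\frac{2^{3/2}\epsilon}{G}, &
\epsilon_4&=\epsilon N\Bigl(\frac{16vR_0}{G}+\eta kv^2R_0+\epsilon^2\Bigr)+2\epsilon .
\end{align*}
Here $k$, $v$, $R_0$ and $G=\max_i\min\{\lambda_i-\lambda_{i+1},\lambda_{i+1}-\lambda_{i+2}\}$ are positive constants. Theorem~\ref{thm:main} with tolerance $\min\{\epsilon_1,\dots,\epsilon_4\}$ gives exactly these bounds. The qualifier ``with high probability'' is implicit in their theorem and explicit in the lemmas on which it rests.

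\medskip\noindent\textbf{Learning rate and time.}
The original statement concerns one step $t$, which we cover for every $\eta>0$. If the rates $g_i(\lambda_i)$ are positive, its hypothesis $\eta<(\max_ig_i(\lambda_i)+\min_ig_i(\lambda_i))^{-1}$ gives $0<\eta g_i(\lambda_i)<1$. We may then take $T=\infty$, so one width serves for the whole of training.

One can also compare separate runs. Suppose that $S$ does not depend on the decomposition of $K$, as is the case when the eigenvalues are distinct. Unrolling \eqref{eq:rec} gives
\[
\|r_t-(I-\eta KS)^tr_0\|\le o(1)\,t\rho^{t-1}R=o(1)
\]
uniformly in $t\le T$. So any two adjusted runs from $\Theta_0$ have residuals within $o(1)$ of each other.

\medskip\noindent\textbf{Choice of eigenvectors.}
If the eigenvalues of $K$ are distinct, each $v_i$ is unique up to sign, and the condition $v_i^\top\tv_i>0$ fixes the sign. Theorem~\ref{thm:main} then applies to every pair of decompositions satisfying this condition. This is the case covered by the original proof, since Corollary~3 of \citet{yu} requires a simple eigenvalue.

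If $\lambda_i=\lambda_{i+1}$, the conclusion cannot hold for every prescribed basis of $K$. Indeed, $v_i$ and $(v_i+v_{i+1})/\sqrt2$ are both admissible $i$th eigenvectors, and $\tv_i$ cannot be close to both, even up to sign. The basis must then be matched to $\tK$, as it is in Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Linear perturbation bounds.}
The original proof passes through bounds that are linear in $E=\tK-K$. The theorem does not need them, but they can be recovered afterwards. Suppose the eigenvalues of $K$ have smallest gap $\gamma>0$. Expanding $E\tv_i=(\tl_iI-K)\tv_i$ in the basis $(v_j)$ gives
\[
\sum_j(\tl_i-\lambda_j)^2(v_j^\top\tv_i)^2\le\|E\|^2 .
\]
For large $m$ we know that $|\tl_i-\lambda_i|\le\gamma/2\le|\tl_i-\lambda_j|$ for all $j\ne i$. Hence $|\tl_i-\lambda_i|\le\|E\|$ and $\|v_i-\tv_i\|^2\le2\bigl(1-(v_i^\top\tv_i)^2\bigr)\le8\|E\|^2/\gamma^2$.

\medskip\noindent\textbf{Normalization.}
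\citet{shi} fix $K$ and $G$ before choosing $m$, which corresponds to the standard NTK normalization used above. Their setup, however, lists both the prefactor $m^{-1/2}$ and a variance proportional to $1/m$ for the weights $a_j,w_j$. If both scalings are applied literally, $K$ depends on $m$ and tends to the matrix $K_\infty=\mathbb E[\sigma(b_1^0)^2]\,\mathbf 1\mathbf 1^\top$, of rank at most one. Then $G\le\lambda_2\to0$, and $\epsilon_2,\epsilon_3,\epsilon_4$ tend to infinity.

For each fixed $t$, our argument gives the four printed bounds in this degenerate reading too, under their standing hypothesis that $S$ and $\tS$ are bounded. The mean of $Z$ stays bounded, so Lemma~\ref{lem:net} still holds. Since $P$ is bounded, the induction \eqref{eq:ind} goes through with larger constants $B$ and $\rho$. Thus $\tK(\Theta_t)\to K_\infty$, and $r_t,r_t^+,\tilde r_t^+$ are bounded. Lemma~\ref{lem:spec} at $K_\infty$ gives $\tl_i-\lambda_i\to0$, and hence the bound $\epsilon_1$. The other three differences are bounded, so they are eventually smaller than their tolerances.

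\end{document}
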